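# A short exchange proof for optimal stochastic-action selection under an action budget

Claude

*Autonomous unpublished manuscript*

**Abstract** Finitely many actions succeed independently with known probabilities. An agent tries at most $k$ of them, one at a time, and collects the fixed positive reward of the first that succeeds. Blatz, Fishkind and Priebe proved that a quadratic-time greedy algorithm maximizes the expected reward for all budgets $k$ at once. We give a short, self-contained proof of their theorem, allowing equal rewards and arbitrary tie-breaking. The central fact, that every optimal selection of fewer than all the actions extends to an optimal selection with one more action, follows by conditioning on the outcome of a single well-chosen action.

**Keywords** Greedy algorithm · Exchange argument · Nested solutions · Simultaneous search

## 1 The problem

Consider a finite set $\mathcal A$ of $n$ *actions*, in which action $\alpha$ has *probability* $p_\alpha\in(0,1)$ and *reward* $r_\alpha>0$. The rewards need not be distinct. For $A\subseteq\mathcal A$ and injective $\Gamma:\mathcal A\to\mathbb R$, put

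$$
f(A,\Gamma):=\sum_{\alpha\in A}p_\alpha r_\alpha\prod_{\beta\in A:\ \Gamma(\beta)>\Gamma(\alpha)}(1-p_\beta). \tag{1}
$$

Given a budget $k\in\{0,1,\dots,n\}$, the problem is

$$
P(\mathcal A,r,p,k):\qquad \text{maximize } f(A,\Gamma)\ \text{ over all such } A,\Gamma \text{ with } |A|=k.
$$

To interpret Eq. 1, let the actions succeed independently, $\alpha$ with probability $p_\alpha$. An agent works through $A$ in decreasing order of $\Gamma$ and is paid the reward of the first success, or nothing if all of them fail. The expected payment is $f(A,\Gamma)$. An extra attempt at the end never lowers the payment, so nothing is lost by using the whole budget.

The main theorem of Blatz et al. (2010, Theorem 11) says that, for distinct rewards, their algorithm BEST $k$-SUBSET solves this problem for every $k$. Our contribution is a simpler proof of that theorem, which appears below as Theorem 4. Proposition 1 shows that solutions are nested, and Proposition 3 checks the algorithm's arithmetic. Each takes one paragraph, and neither relies on a result from the literature.

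Section 1.1 recalls earlier work, and Sect. 1.2 explains what our argument takes from it and what it removes. The proofs in Sect. 2 can be read without either subsection.

### 1.1 The theorem has been proved several times, under different names

Chade and Smith (2006) proved the optimality of greedy selection for *simultaneous search*, in which a student pays to apply to colleges and attends the best one that admits her. Olszewski and Vohra (2016) studied a more general selection problem. Aggarwal et al. (2008) proved nesting for advertisements scanned by a Markovian user. Their objective becomes Eq. 1 when the continuation probabilities are $1-p_\alpha$ and the impression values are $p_\alpha r_\alpha$. Kleinberg and Raghu (2015), in a study of team selection, and Kapur and Hong (2022), in a study of college applications, proved greedy optimality with the objective written as an expected maximum. We use that form too.

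### 1.2 Our argument extends the easy case of two earlier proofs to every case

We confine the detailed comparison to three proofs. Let $B$ and $C$ be optimal selections of sizes $k$ and $k+1$.

Blatz et al. (2010) first show that optimal selections of different positive sizes can be made to intersect. They then develop identities and an order-preservation property for adjusted rewards, in order to show that committing to $B\cap C$ leaves another instance of the same problem. Nesting follows by contradiction when $|B\cap C|$ is taken as large as possible. This occupies their Propositions 1 and 5–10.

The proofs closest to ours are those of Aggarwal et al. (2008, Theorem 3) and Kapur and Hong (2022, Theorem 3). Both use induction on the budget and examine the action of greatest reward in $C$. If it is not in $B$, they add it to $B$ and are done. Display (18) of Kapur and Hong does this by the conditioning that we use in Eq. 2. The work lies in the other case, where the action already belongs to $B$. There, Aggarwal et al. apply the induction hypothesis to a smaller instance, split the two selections into blocks, and compare failure probabilities using a dominance theorem. Kapur and Hong eliminate the common action, transform the remaining rewards, and apply the induction hypothesis to the new instance.

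We take instead the action of greatest reward in $C\setminus B$, and compare the two selections outcome by outcome when it succeeds. Common actions of higher reward do no harm in this comparison, so the second case disappears. Nesting then needs no induction, case distinction, auxiliary instance or maximal intersection. Choosing an extreme element of a set difference is a familiar device in exchange arguments; Aggarwal et al. themselves use the *lowest* action of $C\setminus B$ in their second case. The simplification comes from combining the highest one with the outcome-by-outcome comparison.

## 2 The results

For $A\subseteq\mathcal A$, let the random variable $M_A$ be the greatest reward of a successful action in $A$, or $0$ if there is none. Whatever the order of attempts, the agent is paid at most $M_A$. If the attempts are in nonincreasing order of reward, the agent is paid exactly $M_A$. Hence that order is best, and it remains to maximize

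$$
f(A):=\max_\Gamma f(A,\Gamma)=\mathbb E\,M_A .
$$

Call a set *optimal* if it maximizes $f$ among the subsets of $\mathcal A$ of its size. For $\alpha\notin A$, write $A+\alpha$ for $A\cup\{\alpha\}$. The outcome of $\alpha$ is independent of $M_A$, and conditioning on it gives

$$
f(A+\alpha)=(1-p_\alpha)\,f(A)+p_\alpha\,\mathbb E\max\{r_\alpha,M_A\}. \tag{2}
$$

**Proposition 1** *If $B\subsetneq\mathcal A$ is optimal, then $B+\alpha$ is optimal for some $\alpha\notin B$.*

*Proof* Take an optimal set $C$ of size $|B|+1$, let $\alpha$ have the greatest reward in the nonempty set $C\setminus B$, and put $A:=C\setminus\{\alpha\}$. Since $|A|=|B|$,

$$
f(B)\ge f(A).
$$

Every action of $A$ belongs to $B$ or has reward at most $r_\alpha$, so in every outcome

$$
\max\{r_\alpha,M_B\}\ge\max\{r_\alpha,M_A\}.
$$

As $\alpha$ lies in neither $A$ nor $B$, Eq. 2 applies to both sets and gives $f(B+\alpha)\ge f(A+\alpha)=f(C)$. □

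The argument yields $f(B+\alpha)\ge f(C)$ for every $C$ of size $|B|+1$, optimal or not. The next example shows that this inequality depends on the choice of $\alpha$.

**Example 2** Give actions $\alpha,\beta,\gamma$ the rewards $10,2,1$ and the probabilities $0.1,0.6,0.9$. The optimal singleton is $B=\{\beta\}$, and $C=\{\alpha,\gamma\}$ has $f(C)=1.81$. Adding the higher-reward action of $C\setminus B$ gives $f(B+\alpha)=2.08$, while adding the other gives only $f(B+\gamma)=1.56$.

Proposition 1 already shows that repeatedly adding an action of greatest gain is optimal. What remains is to check that the algorithm computes the gains. Write $x^+:=\max\{x,0\}$ and, for $\gamma\notin A$, define $r^A_\gamma:=\mathbb E\,(r_\gamma-M_A)^+$. Then $r_\gamma^\emptyset=r_\gamma$, and Eq. 2 can be rewritten as

$$
f(A+\gamma)-f(A)=p_\gamma r_\gamma^A. \tag{3}
$$

Thus $r_\gamma^A$ is the *adjusted reward* of Blatz et al. (2010). The following form of their update rule takes the place of their Propositions 5–7.

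**Proposition 3** *If $A\subseteq\mathcal A$ and $\alpha,\gamma\notin A$ are distinct actions, then*

$$
r_\gamma^{A+\alpha}=r_\gamma^A-p_\alpha\min\{r_\gamma^A,r_\alpha^A\}.
$$

*Proof* Put $D_\alpha:=(r_\alpha-M_A)^+$ and $D_\gamma:=(r_\gamma-M_A)^+$. If $\alpha$ fails, then $M_{A+\alpha}=M_A$. If $\alpha$ succeeds, then $M_{A+\alpha}=M_A+D_\alpha$, and so

$$
(r_\gamma-M_{A+\alpha})^+=(D_\gamma-D_\alpha)^+=D_\gamma-\min\{D_\gamma,D_\alpha\}.
$$

By independence, $r_\gamma^{A+\alpha}=r_\gamma^A-p_\alpha\,\mathbb E\min\{D_\gamma,D_\alpha\}$. In every outcome this minimum is attained by the same action, namely one with the smaller reward. Its expectation is therefore $\min\{\mathbb E D_\gamma,\mathbb E D_\alpha\}=\min\{r_\gamma^A,r_\alpha^A\}$. □

Here is the algorithm of Blatz et al. (2010). The original overwrites $r$, whereas we call the working copy $s$. It also subtracts $p_\alpha s_\alpha$ when $s_\gamma>s_\alpha$ and $p_\alpha s_\gamma$ otherwise, which we express with a minimum.

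**algorithm** BEST $k$-SUBSET$(\mathcal A,r,p)$

1. Set $A:=\emptyset$, and $s_\gamma:=r_\gamma$ for all $\gamma\in\mathcal A$.
2. For $i=1,\dots,n$:
   - choose any $\alpha\notin A$ that maximizes $p_\alpha s_\alpha$;
   - set $\mathrm{Enterorder}[i]:=\alpha$ and $A:=A+\alpha$;
   - for every $\gamma\notin A$, set $s_\gamma:=s_\gamma-p_\alpha\min\{s_\gamma,s_\alpha\}$.
3. Return Enterorder.

**Theorem 4** *Let $\mathcal A$ consist of $n$ actions with probabilities in $(0,1)$ and positive rewards. However ties are broken in* BEST $k$-SUBSET$(\mathcal A,r,p)$*, and for every $k=0,1,\dots,n$, the set $\{\mathrm{Enterorder}[j]:j\le k\}$, attempted in nonincreasing order of the rewards $r$, solves $P(\mathcal A,r,p,k)$. The algorithm uses $\mathcal O(n^2)$ operations.*

*Proof* We show that after each number $k$ of passes through the loop, $A$ is optimal and $s_\gamma=r_\gamma^A$ for all $\gamma\notin A$. Both statements hold for $k=0$. Suppose that they hold after $k<n$ passes. By Eq. 3, the next action $\alpha$ maximizes $f(A+\alpha)$, so $A+\alpha$ is optimal by Proposition 1. By Proposition 3, the update sets each remaining $s_\gamma$ to $r_\gamma^{A+\alpha}$. This completes the induction. Each of the $n$ passes uses $\mathcal O(n)$ operations. □

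We close with two observations.

(1) The same exchange proves a converse: every optimal set is an initial segment of Enterorder under some tie-breaking. In the proof of Proposition 1, $C$ may be any optimal set of size $|B|+1$, and its optimality forces $f(B+\alpha)=f(A+\alpha)$. Since $p_\alpha<1$, Eq. 2 and the two inequalities of that proof then force $f(A)=f(B)$. So every nonempty optimal set contains an optimal set with one action fewer, and is therefore reached from $\emptyset$ by a chain of optimal sets growing one action at a time. Each step of the chain has the greatest possible gain, so the algorithm may follow it.

(2) Submodularity of $f$ (Blatz et al. 2010, Proposition 13) is not needed above, but its non-strict form can be read off from Eq. 3. Enlarging $A$ cannot decrease $M_A$, and so cannot increase the gain $p_\gamma\,\mathbb E(r_\gamma-M_A)^+$.

## References

Aggarwal G, Feldman J, Muthukrishnan S, Pál M (2008) Sponsored search auctions with Markovian users. arXiv:0805.0766

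Blatz J, Fishkind DE, Priebe CE (2010) Efficient, optimal stochastic-action selection when limited by an action budget. Math Meth Oper Res 72:63–74

Chade H, Smith L (2006) Simultaneous search. Econometrica 74:1293–1307

Kapur M, Hong S-P (2022) The college application problem. arXiv:2205.01869

Kleinberg J, Raghu M (2015) Team performance with test scores. arXiv:1506.00147

Olszewski W, Vohra R (2016) Simultaneous selection. Discrete Appl Math 200:161–169
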